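\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{booktabs,array}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Short Convergence Proof for\\ Structural Dual Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\IEEEtitleabstractindextext{
\begin{abstract}
Structural dual adaptation (SDLA) couples entropy-regularized policy updates with a delayed multiplier response. Yu et al.\ proved that its tabular form converges under a small-gain condition. Their proof imports the analysis of inexact natural policy gradient by Cen et al., which rests on an approximate policy-improvement lemma and a three-dimensional linear recursion. We give a self-contained proof that needs neither. Suitably normalized, the logits of any warm start satisfy a one-sided Bellman inequality. The actor updates preserve this inequality up to twice the critic error, and a scalar contraction follows. We recover the full theorem, with the same hypotheses and rates. Both actor-error constants decrease by a factor of at least $2\sqrt{|\cA|}$, and the coefficient of the critic error becomes independent of the actor stepsize.
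\end{abstract}
\begin{IEEEkeywords}
Safe reinforcement learning, natural policy gradient, soft Bellman operators, small-gain analysis.
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
Lagrangian methods for safe reinforcement learning alternate between improving a policy and adjusting the price $\lambda$ of its cost. In SDLA, introduced by Yu et al.~\cite{yu2026}, the new price minimizes a strongly convex function of the previous policy's trajectory distribution. The main theorem of that paper~\cite[Theorem~4.1]{yu2026} concerns tabular policies, with finitely many actor steps per round and with errors in both the critic and the multiplier. If the product of the actor and multiplier gains is below one, it gives a unique equilibrium, convergence under vanishing errors, explicit error floors, and a linear rate.

The hard step is to show that the inner actor loop approaches its best response, uniformly over warm starts and despite critic errors. Yu et al.\ take this from Cen et al.~\cite[Theorem~2]{cen2022}. That analysis bounds how much the value can fall from one policy to the next, and then solves a linear system in three coupled errors.

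We prove the actor bound directly, without comparing the values of consecutive policies. Let $T$ be the soft Bellman operator and $\xi$ the critic error. An actor step averages the logits $x$ with a critic. The residual $x-Tx$ is bounded above by an affine map that agrees with it at the current logits and nearly vanishes at the critic. Averaging therefore preserves the inequality
\[
x\le Tx+2\xi .
\]
This inequality forces the critic to be almost as large as $Tx$, so the logits contract at the rate of damped value iteration. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[!b]
\centering
\caption{Ingredients of the two convergence proofs. Here $\omega$ is the actor mixing weight.}
\label{tab:comparison}
\scriptsize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Step} & \textbf{\cite{yu2026} with \cite{cen2022}} & \textbf{This paper}\\
\midrule
Policy improvement & approximate lemma & not needed\\
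Inner recursion & three coupled errors & invariant, one error\\
Reward rescaling & to $[0,1]$ & not needed\\
Quadratic growth & occupancy identity & $Q^\pi\le Q^\star$\\
Critic constant as $\omega\to0$ & order $1/\omega$ & independent of $\omega$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes two contributions.

\textbf{Self-contained convergence proof.}
We prove every assertion of~\cite[Theorem~4.1]{yu2026} under its original hypotheses. Beyond elementary calculus and convexity, the only outside tools are the contraction mapping theorem and Pinsker's inequality.

\textbf{Smaller error constants.}
The same argument lowers both constants in the error floor. In particular, it removes the factor of order $1/\omega$ that multiplies the critic error in~\cite{yu2026,cen2022}.

\section{Preliminary}
\subsection{Constrained Markov Decision Process}
Let $\cS$ and $\cA$ be finite state and action sets, $P$ a transition kernel, $\gamma\in(0,1)$ a discount factor, and $d$ a cost budget. Rewards take values $r(s,a)\in[0,R_{\max}]$ and costs take values $c(s,a)\in[0,C_{\max}]$. The initial distribution $\rho$ has $\rho_{\min}=\min_s\rho(s)>0$. The set $\Pi$ of stationary randomized policies carries the Frobenius norm $\|\cdot\|_F$, and $\pi(s)$ abbreviates $\pi(\cdot\mid s)$.

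Denote the discounted reward and cost of a trajectory by $R$ and $C$, and put $J^c(\pi)=\mathbb E_\pi C$. With $\cH$ the Shannon entropy and $\alpha>0$, the regularized Lagrangian is
\[
\mathcal L_\alpha(\pi,\lambda)
=\mathbb E_\pi\Big[R+\alpha\sum_{j\ge0}\gamma^j\cH(\pi(s_j))\Big]
-\lambda[J^c(\pi)-d].
\]
Multipliers lie in a fixed interval $[0,\lmax]$.

\subsection{Related Methods}
The unnormalized logit sequence used below and the rate $1-(1-\gamma)\omega$ are due to Cen et al.~\cite{cen2022}. Zhan et al.~\cite{zhan2023} extend their linear-system argument to general regularizers. Lan~\cite{lan2023} instead combines a three-point inequality with the performance difference lemma. Nanda and Chen~\cite{nanda2026} give a short Bellman-operator analysis of averaged $Q$-functions. It passes through a policy-improvement lemma, and its main theorem concerns exact critics, a prescribed initial policy, and the unregularized optimum.

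Our invariant adapts a classical idea. Puterman and Brumelle~\cite{puterman1979} identified policy iteration with Newton's method, and Puterman and Shin~\cite{puterman1978} compared modified policy iteration with value iteration from a subsolution $x\le Tx$. Li et al.~\cite{li2023} developed the Newton interpretation for regularized problems. One-sided Bellman conditions also appear for temporal-difference critics in Liu et al.~\cite{liu2025} and Chen et al.~\cite{chen2026}; the latter feed a decaying Bellman violation into a mirror-descent potential. Here the condition is imposed on the actor's logits. Every warm start can be normalized to satisfy it, and critic errors do not accumulate in it.

The sensitivity estimates use a standard argument from perturbation analysis~\cite{bonnans2000}, which Yu et al.\ also apply to the actor. The quadratic-growth inequality that it needs comes from Ying et al.~\cite{ying2022}, and we rederive it. The outer loop follows the small-gain argument of~\cite{yu2026}, with upper limits and an induction replacing the explicit sums.

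\subsection{Soft Bellman Operators}
\label{sec:bellman}
We recall some standard facts~\cite{geist2019}, with their justifications. Inequalities between arrays are entrywise, and scalars stand for constant arrays. For $x\in\mathbb R^{\cS\times\cA}$, define
\[
v_x(s)=\alpha\log\sum_a e^{x(s,a)/\alpha},\quad
\sigma_x(a\mid s)=\frac{e^{x(s,a)/\alpha}}{e^{v_x(s)/\alpha}}.
\]
We call $x$ \emph{logits} of the policy $\sigma_x$. Expanding the relative entropy shows that every distribution $p$ on $\cA$ satisfies
\begin{equation}
\langle p,x(s,\cdot)\rangle+\alpha\cH(p)
=v_x(s)-\alpha\KL(p\,\Vert\,\sigma_x(s)).
\label{eq:gibbs}
\end{equation}
Write $v_x^\pi(s)$ for the left side at $p=\pi(s)$. For fixed $\lambda$, set
\[
T_\pi x=r-\lambda c+\gamma Pv_x^\pi,\qquad
Tx=r-\lambda c+\gamma Pv_x,
\]
where $(Pv)(s,a)=\sum_{s'}P(s'\mid s,a)v(s')$. The map $T_\pi$ is affine, and~\eqref{eq:gibbs} gives
\begin{equation}
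T_\pi x\le Tx,\quad\text{with equality for }\pi=\sigma_x.
\label{eq:support}
\end{equation}

Each $U\in\{T_\pi,T\}$ is monotone and obeys $U(x+\eta)=Ux+\gamma\eta$ for scalars $\eta$. It is therefore a $\gamma$-contraction in $\|\cdot\|_\infty$. If $Q$ is its fixed point, then
\begin{equation}
x\le Ux+\eta\quad\Longrightarrow\quad
Ux\le Q+\frac{\gamma\eta}{1-\gamma},
\label{eq:comparison}
\end{equation}
by summing $U^jx-U^{j+1}x\le\gamma^j\eta$ over $j\ge1$.

The fixed point of $T_\pi$ is the soft critic $Q_\lambda^\pi$, and we call the fixed point of $T$ the optimal critic $Q_\lambda^\star$. We drop $\lambda$ when it is fixed. Unrolling $Q^\pi=T_\pi Q^\pi$ gives
\begin{equation}
\mathcal L_\alpha(\pi,\lambda)=\langle\rho,V^\pi\rangle+\lambda d,
\qquad V^\pi:=v^\pi_{Q^\pi}.
\label{eq:value}
\end{equation}
By~\eqref{eq:support}, $Q^\star$ is the critic of the policy $\sigma_{Q^\star}$, and $Q^\pi\le TQ^\pi$. Hence $Q^\pi\le Q^\star$ by~\eqref{eq:comparison} with $\eta=0$. Finally, let
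\[
Q_-=-\frac{\lmax C_{\max}}{1-\gamma},\quad
D_Q=\frac{R_{\max}+\alpha\log|\cA|}{1-\gamma}-Q_-.
\]
Every $T_\pi$ preserves the box $Q_-\le x\le Q_-+D_Q$, so
\begin{equation}
Q_-\le Q^\pi\le Q^\star\le Q_-+D_Q.
\label{eq:range}
\end{equation}

\section{Structural Dual Adaptation}
\subsection{Responses and Delayed Updates}
\label{sec:updates}
\begin{definition}[Actor and multiplier responses~\cite{yu2026}]
Given $\beta,\tau>0$, let
\[
g_\pi(\lambda)=\tau\log\mathbb E_\pi e^{(R-\lambda C)/\tau}
+\lambda[d-J^c(\pi)]+\frac{\lambda^2}{2\beta}.
\]
The multiplier response $\Lambda(\pi)$ minimizes $g_\pi$ over $[0,\lmax]$. The actor response $B(\lambda)$ maximizes $\mathcal L_\alpha(\cdot,\lambda)$ over $\Pi$.
\end{definition}

Since $R$ and $C$ are bounded, we may differentiate under the expectation:
\begin{equation}
\begin{aligned}
g_\pi'(\lambda)&=d-J^c(\pi)-m_\pi(\lambda)+\lambda/\beta,\\
m_\pi(\lambda)&:=\frac{\mathbb E_\pi[Ce^{(R-\lambda C)/\tau}]}{\mathbb E_\pi e^{(R-\lambda C)/\tau}}.
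\end{aligned}
\label{eq:derivative}
\end{equation}
As in~\cite{yu2026}, $K_c$ denotes a Lipschitz constant of $J^c$ on $\Pi$, and $K_m$ a Lipschitz constant of $\pi\mapsto m_\pi(\lambda)$ valid for all $\lambda\in[0,\lmax]$. Any such constants may be used. Appendix~\ref{app:constants} verifies the particular values chosen in~\cite{yu2026}. Define the gains
\[
b=\frac{K_c}{\alpha\rho_{\min}},\qquad
L_\Lambda=\beta(K_c+K_m),\qquad q=bL_\Lambda.
\]

The algorithm starts from a policy $\pi_0$ with positive entries and any $\lambda_0\in[0,\lmax]$. Fix $\omega\in(0,1]$. Round $t$ moves from $\pi_t^0=\pi_t$ to $\pi_{t+1}=\pi_t^{K_t}$ through $K_t\ge1$ steps
\begin{equation}
\pi_t^{k+1}(a\mid s)\propto
\pi_t^k(a\mid s)^{1-\omega}\,e^{\omega\widehat Q_t^k(s,a)/\alpha}.
\label{eq:actor}
\end{equation}
The critics and the next multiplier $\lambda_{t+1}\in[0,\lmax]$ are arbitrary subject to
\begin{align}
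\|\widehat Q_t^k-Q_{\lambda_t}^{\pi_t^k}\|_\infty&\le\xi_t\le\bar\xi<\infty,
\label{eq:critic}\\
|\lambda_{t+1}-\Lambda(\pi_t)|&\le\zeta_t.
\label{eq:dual}
\end{align}

\subsection{Structural Properties of the Responses}
\begin{lemma}[Response sensitivity]
\label{lem:responses}
Both responses are uniquely defined, and $B(\lambda)=\sigma_{Q_\lambda^\star}$. Moreover,
\begin{align}
\|\sigma_x-\sigma_y\|_F&\le\frac{\sqrt{|\cS|}}{\alpha}\|x-y\|_\infty,
\label{eq:lip-softmax}\\
\|B(\lambda)-B(\lambda')\|_F&\le b\,|\lambda-\lambda'|,
\label{eq:lip-actor}\\
|\Lambda(\pi)-\Lambda(\pi')|&\le L_\Lambda\|\pi-\pi'\|_F.
\label{eq:lip-dual}
\end{align}
\end{lemma}
Each of the three maps optimizes an objective that deteriorates quadratically away from its optimum. One argument covers them all (Appendix~\ref{app:responses}).

\section{Theoretical Guarantees}
\subsection{Actor Approximation}
Put $\chi=1-(1-\gamma)\omega$ and
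\begin{align*}
p_*&=\min\Big\{\min_{s,a}\pi_0(a\mid s),\ \frac{e^{-(D_Q+2\bar\xi)/\alpha}}{|\cA|}\Big\},\\
W&=\alpha\log(1/p_*),\\
a_0&=\frac{\sqrt{|\cS|}}{\alpha}[D_Q+(1-\omega)W],\qquad
a_1=\frac{2\sqrt{|\cS|}}{\alpha(1-\gamma)^2}.
\end{align*}

\begin{proposition}[Uniform actor error]
\label{prop:actor}
Under~\eqref{eq:actor}--\eqref{eq:critic}, every round satisfies
\[
\|\pi_{t+1}-B(\lambda_t)\|_F\le a_0\chi^{K_t-1}+a_1\xi_t.
\]
\end{proposition}
\textit{Proof sketch.} Normalize the logits of $\pi_t$ so that their maximum in each state is $Q_-$. Then $x\le Tx$. By~\eqref{eq:support}, all later logits in the round satisfy $x\le Tx+2\xi_t$. By~\eqref{eq:comparison}, their distance to $Q^\star$ contracts by $\chi$ up to an error proportional to $\omega\xi_t$. The complete argument is in Appendix~\ref{app:actor}.

\subsection{Convergence}
\begin{theorem}[Convergence of tabular SDLA]
\label{thm:main}
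In the setting of Section~\ref{sec:updates}, assume $q<1$. Exactly one pair $(\bar\pi,\bar\lambda)$ satisfies $\bar\pi=B(\bar\lambda)$ and $\bar\lambda=\Lambda(\bar\pi)$. For any iterates obeying~\eqref{eq:actor}--\eqref{eq:dual}, the errors $e_t=\|\pi_t-\bar\pi\|_F$ and $f_t=|\lambda_t-\bar\lambda|$ have the following properties.
\begin{enumerate}
\item[(i)] If $K_t\to\infty$ and $\xi_t,\zeta_t\to0$, then $e_t+f_t\to0$.
\item[(ii)] If $K_t\ge K$, $\xi_t\le\xi$, and $\zeta_t\le\zeta$ for all $t$, then
\begin{align*}
\limsup_{t\to\infty}e_t&\le\mathcal E:=\frac{a_0\chi^{K-1}+a_1\xi+b\zeta}{1-q},\\
\limsup_{t\to\infty}f_t&\le\zeta+L_\Lambda\mathcal E.
\end{align*}
\item[(iii)] If $\chi^{K_t-1}+\xi_t+\zeta_t=O(\theta^t)$ with $\theta\in(0,1)$, then $e_t+f_t=O(\nu^t)$ whenever $\max\{\sqrt q,\theta\}<\nu<1$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:main} deduces this from Lemma~\ref{lem:responses} and Proposition~\ref{prop:actor}.

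\textbf{Comparison of constants.}
Theorem~4.1 of~\cite{yu2026} is the same statement with $a_0,a_1$ replaced by
\begin{align*}
A_0&=\frac{2\sqrt{|\cS||\cA|}}{\alpha}[D_Q+2(1-\omega)W],\\
A_1&=\frac{4\sqrt{|\cS||\cA|}}{\alpha(1-\gamma)}
\Big(1+\frac{\gamma}{(1-\gamma)\omega}\Big).
\end{align*}
Because $\omega\le1$, the last factor is at least $1/(1-\gamma)$. Thus $A_i\ge2\sqrt{|\cA|}\,a_i$ for $i=0,1$, and Theorem~\ref{thm:main} implies the original theorem for all admissible parameters. The bound of~\cite{cen2022} itself has a prefactor that shrinks when the warm start is nearly optimal. Neither $A_0$ nor $a_0$ retains that feature.

\section{Conclusion}
The convergence of tabular SDLA follows from one Bellman inequality on the logits, one sensitivity argument, and the small-gain condition. This route avoids policy-improvement estimates and gives a smaller error floor.

\clearpage
\onecolumn
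\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\providecommand{\theHequation}{}
\renewcommand{\theHequation}{supp.\arabic{equation}}
\appendices

\section{Notations Table}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$x,\ \sigma_x,\ v_x$ & Logits, their softmax policy, and their log-sum-exp\\
$T_\pi,\ T,\ Q^\pi,\ Q^\star$ & Soft Bellman operators and their fixed points\\
$Q_-,\ D_Q,\ W$ & Lower end and width of the critic range; bound on logit differences\\
$B,\ \Lambda,\ b,\ L_\Lambda,\ q$ & The two responses, their gains, and the product of the gains\\
$K_t,\ \xi_t,\ \zeta_t$ & Number of actor steps, critic error, and multiplier error in round $t$\\
$\omega,\ \chi,\ a_0,\ a_1$ & Mixing weight, inner rate, and actor-error constants\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:responses}}
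\label{app:responses}
\begin{proof}
Suppose two functions $\phi_1,\phi_2$ on a common domain have maximizers $z_1,z_2$ with \emph{growth} $\mu>0$, meaning that $\phi_i(z_i)-\phi_i(z)\ge\frac\mu2\|z-z_i\|^2$ for all $z$. If $\phi_1-\phi_2$ is $M$-Lipschitz, adding the two inequalities gives
\[
\mu\|z_1-z_2\|^2\le(\phi_1-\phi_2)(z_1)-(\phi_1-\phi_2)(z_2)\le M\|z_1-z_2\|,
\qquad\text{so}\qquad \|z_1-z_2\|\le M/\mu.
\]
It remains to identify $\mu$ and $M$ in each case.

\textbf{Softmax.}
By~\eqref{eq:gibbs} and Pinsker's inequality $\KL(p\Vert p')\ge\frac12\|p-p'\|_1^2$, the function $p\mapsto\langle p,x(s,\cdot)\rangle+\alpha\cH(p)$ has growth $\alpha$ at $\sigma_x(s)$ in the $\ell_1$ norm. Replacing $x$ by $y$ changes it by a function with $M=\|x-y\|_\infty$. Using $\|\cdot\|_2\le\|\cdot\|_1$ and summing squares over states gives~\eqref{eq:lip-softmax}.

\textbf{Actor response.}
Let $\pi^\star=\sigma_{Q^\star}$, so that $V^{\pi^\star}=v_{Q^\star}$. From $Q^\pi\le Q^\star$, \eqref{eq:gibbs}, and Pinsker's inequality,
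\[
V^\pi(s)\le v^\pi_{Q^\star}(s)\le V^{\pi^\star}(s)-\frac\alpha2\|\pi(s)-\pi^\star(s)\|_2^2.
\]
By~\eqref{eq:value}, $\mathcal L_\alpha(\cdot,\lambda)$ has the unique maximizer $\pi^\star$, with growth $\alpha\rho_{\min}$ in $\|\cdot\|_F$. Replacing $\lambda$ by $\lambda'$ adds $(\lambda-\lambda')(J^c-d)$, for which $M=K_c|\lambda-\lambda'|$. This gives~\eqref{eq:lip-actor}.

\textbf{Multiplier response.}
The first term of $g_\pi$ is convex, since its second derivative is a variance divided by $\tau$. Thus $g_\pi$ is $1/\beta$-strongly convex, and $-g_\pi$ has a unique maximizer on $[0,\lmax]$, with growth $1/\beta$. By~\eqref{eq:derivative}, $|g_\pi'-g_{\pi'}'|\le M$ for $M=(K_c+K_m)\|\pi-\pi'\|_F$. This gives~\eqref{eq:lip-dual}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:actor}}
\label{app:actor}
\begin{proof}
\textbf{Initial logits.}
For a policy with positive entries, let $w(\pi)=\max_{s,a,a'}\alpha\log[\pi(a\mid s)/\pi(a'\mid s)]$. By~\eqref{eq:range}, \eqref{eq:actor}, and~\eqref{eq:critic},
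\[
w(\pi_t^{k+1})\le(1-\omega)\,w(\pi_t^k)+\omega(D_Q+2\bar\xi).
\]
Both $w(\pi_0)$ and $D_Q+2\bar\xi$ are at most $W$. Hence $w\le W$ at every step of every round.

Now fix $t$, take $\lambda=\lambda_t$, and omit the subscript $t$ from $\pi_t^k$, $\widehat Q_t^k$, $\xi_t$, and $K_t$. Define
\[
x_0(s,a)=Q_-+\alpha\log\frac{\pi^0(a\mid s)}{\max_{a'}\pi^0(a'\mid s)},
\qquad x_{k+1}=(1-\omega)x_k+\omega\widehat Q^k.
\]
Then $\pi^k=\sigma_{x_k}$ by~\eqref{eq:actor}. So the affine map $T_k:=T_{\pi^k}$ satisfies $T_kx_k=Tx_k$. Since $v_{x_0}(s)\ge\max_ax_0(s,a)=Q_-$, we also have
\begin{equation}
Q_--W\le x_0\le Q_-=-\lmax C_{\max}+\gamma Q_-\le Tx_0.
\label{eq:start}
\end{equation}

\textbf{The invariant.}
The critic $\widehat Q^k$ is within $\xi$ of the fixed point of the contraction $T_k$, so $\widehat Q^k-T_k\widehat Q^k\le2\xi$. By~\eqref{eq:support} and because $T_k$ is affine,
\[
x_{k+1}-Tx_{k+1}\le x_{k+1}-T_kx_{k+1}
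=(1-\omega)(x_k-Tx_k)+\omega(\widehat Q^k-T_k\widehat Q^k).
\]
Induction from~\eqref{eq:start} gives
\begin{equation}
x_k\le Tx_k+2\xi\qquad(0\le k\le K).
\label{eq:invariant}
\end{equation}

\textbf{Contraction.}
Let $\delta_k=\|x_k-Q^\star\|_\infty$. Apply the contraction property of $T$, and then~\eqref{eq:comparison} with $U=T_k$, whose hypothesis is~\eqref{eq:invariant}:
\[
Q^\star-\gamma\delta_k\le Tx_k=T_kx_k\le Q^{\pi^k}+\frac{2\gamma\xi}{1-\gamma}.
\]
Together with $Q^{\pi^k}\le Q^\star$ and~\eqref{eq:critic}, this shows $\|\widehat Q^k-Q^\star\|_\infty\le\gamma\delta_k+2\xi/(1-\gamma)$. With $F=2\xi/(1-\gamma)^2$, we obtain
\[
\delta_{k+1}\le(1-\omega)\delta_k+\omega\|\widehat Q^k-Q^\star\|_\infty\le\chi\delta_k+(1-\chi)F
\qquad(0\le k<K).
\]
For the first step, \eqref{eq:range} and~\eqref{eq:start} give $\delta_1\le(1-\omega)(D_Q+W)+\omega(D_Q+\xi)\le D_Q+(1-\omega)W+F$. Therefore
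\[
\delta_K\le\chi^{K-1}[D_Q+(1-\omega)W]+F.
\]
Applying~\eqref{eq:lip-softmax} to $\pi_{t+1}=\sigma_{x_K}$ and $B(\lambda_t)=\sigma_{Q^\star}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
By Lemma~\ref{lem:responses}, $\Lambda\circ B$ is a $q$-contraction of $[0,\lmax]$. Its unique fixed point $\bar\lambda$ determines the unique equilibrium. Let $h_t=a_0\chi^{K_t-1}+a_1\xi_t$. Proposition~\ref{prop:actor}, \eqref{eq:dual}, and Lemma~\ref{lem:responses} give
\begin{equation}
e_{t+1}\le bf_t+h_t,\qquad f_{t+1}\le L_\Lambda e_t+\zeta_t.
\label{eq:outer}
\end{equation}

\textbf{Parts (i) and (ii).}
Let the subscript $\infty$ denote an upper limit. Both $e_\infty$ and $f_\infty$ are finite, because $\Pi$ and $[0,\lmax]$ are bounded. Taking upper limits in~\eqref{eq:outer} yields
\[
f_\infty\le L_\Lambda e_\infty+\zeta_\infty,\qquad
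e_\infty\le bf_\infty+h_\infty\le qe_\infty+b\zeta_\infty+h_\infty.
\]
Thus $e_\infty\le(h_\infty+b\zeta_\infty)/(1-q)$, and both parts follow.

\textbf{Part (iii).}
Put $u_t=e_t+f_t$. Since $h_t+\zeta_t=O(\nu^t)$, two applications of~\eqref{eq:outer} give $u_{t+2}\le qu_t+G\nu^t$ for some constant $G$ and all $t\ge0$. Let $N=\max\{u_0,\ u_1/\nu,\ G/(\nu^2-q)\}$. Then $qN+G\le N\nu^2$, so $u_t\le N\nu^t$ by induction.
\end{proof}

\subsection{Explicit Lipschitz Constants}
\label{app:constants}
The proofs above hold for any Lipschitz constants $K_c,K_m$. For completeness we check explicit values, using the coupling from~\cite{yu2026}. Let $\bar R=R_{\max}/(1-\gamma)$, $\bar C=C_{\max}/(1-\gamma)$, and $Z=(\bar R+\lmax\bar C)/\tau$. We claim that one can take
\[
K_c=\frac{\bar C\sqrt{|\cA|}}{2(1-\gamma)},\qquad K_m=(1+Z)e^ZK_c.
\]
The values in~\cite{yu2026} are this $K_c$ and the larger $K_m=(1+2Z)e^ZK_c$, so they are covered as well.

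Given $\pi,\pi'$, their action distributions in any state differ in total variation by at most $\varepsilon=\frac12\sqrt{|\cA|}\,\|\pi-\pi'\|_F$. Run the two trajectories together, coupling actions maximally, until the actions first differ. This happens at time $j$ with probability at most $\varepsilon$, and in that case $|R-R'|\le\gamma^j\bar R$ and $|C-C'|\le\gamma^j\bar C$. Hence
\[
\mathbb E|R-R'|\le\frac{\bar R\varepsilon}{1-\gamma},\qquad
\mathbb E|C-C'|\le\frac{\bar C\varepsilon}{1-\gamma}=K_c\|\pi-\pi'\|_F,
\]
which proves the claim for $K_c$.

Next let $\psi(R,C)=(C-m_{\pi'}(\lambda))e^{(R-\lambda C)/\tau}$, which has mean zero under $\pi'$. On $[0,\bar R]\times[0,\bar C]$ we have $|\partial_R\psi|\le e^{\bar R/\tau}\bar C/\tau$ and $|\partial_C\psi|\le e^{\bar R/\tau}(1+\lmax\bar C/\tau)$. The coupling therefore gives
\[
|m_\pi(\lambda)-m_{\pi'}(\lambda)|\;\mathbb E_\pi e^{(R-\lambda C)/\tau}
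=|\mathbb E_\pi\psi-\mathbb E_{\pi'}\psi|
\le e^{\bar R/\tau}(1+Z)K_c\|\pi-\pi'\|_F.
\]
The expectation on the left is at least $e^{-\lmax\bar C/\tau}$, which proves the claim for $K_m$.

\end{document}
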